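\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Enc}{Enc}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathds{1}}

\title{Open LLM Watermarking Against a Quality Oracle:\\
A Statistical-to-Computational Gap for Models\\ with Independent Logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
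Can a watermark survive an adversary who holds the watermarked language model and can also recognize good text? We study models whose logits differ from a public baseline by vectors that are independent across contexts and are Gaussian, randomly shuffled or randomly signed. An oracle reports the exact quality of every complete $N$-token text that beats chance by a fixed margin. We construct a watermark of arbitrarily small per-token distortion whose removal takes $e^{\Omega(N)}$ oracle calls. In contrast, small Gaussian logit watermarks are removed in polynomial time when the logits are i.i.d.\ across contexts. For pseudorandom signs, assuming subexponentially secure obfuscation and injective one-way functions, we obtain security against polynomial-time adversaries who hold the code of the model, the oracle and the detector.
\end{abstract}

\section{Introduction}

Whoever holds a released large language model (LLM) can read its token distributions in any context and sample from them in any way. A watermark for this \emph{open setting} must therefore be placed in the distributions themselves. Abdalla and Vershynin \cite{AV} proposed that its security should come from a statistical-to-computational gap planted by the designer: the adversary would have enough information to remove the watermark, but not enough time.

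An adversary has enough information as soon as it can recognize good text, say by running a test suite or a grader. We call such a quality oracle a \emph{judge}. Exhaustive search with a judge finds the best text, which does not depend on the secret key. So no watermark is secure in the statistical sense.

The released model also seems to make this search easy. The adversary can try a token, let the model finish the text, and consult the judge. Comparing the answers should reveal which choices the watermark has distorted. The question of this paper is whether the designer can prevent this. We ask for four properties.
\begin{itemize}
\item {\bf Faithfulness:} In every context, including those the model would never write itself, the released distribution is close to the original one on average over the key.
\item {\bf Soundness:} A text chosen without reference to the key is rarely flagged.
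\item {\bf Completeness:} A sample from the released model is almost always flagged.
\item {\bf Unremovability:} An efficient adversary with the released model, the judge and the detector cannot find a good text that is not flagged.
\end{itemize}
The last property places no restriction on how the text is made, so it covers editing, distillation and reinforcement learning. The first rules out a model that protects itself by refusing to continue unwatermarked prefixes.

\subsection{Related Work}

Christ, Gunn, Malkin and Raykova \cite{CGMR} add a fixed Gaussian vector to the logits. They prove unremovability when the adversary's posterior on the original model is Gaussian, and their guarantee for text concerns attacks on the last-layer biases. The scheme of \cite{AV} adds a vector from a sparse Gaussian mixture at each position. Its unremovability statement, \cite[Proposition 4.2]{AV}, concerns estimation of the mixture and does not bound the probability that a text escapes detection. Other work embeds the signal in the weights and studies particular modifications of them \cite{BSR,BRP,SSH}. None of these guarantees allows a judge.

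Zhang et al.\ \cite{Sand} remove every watermark using a quality oracle together with a perturbation oracle that mixes rapidly on good texts. Our judge answers every comparison that their attack makes. Our results thus show that possession of the entire watermarked model cannot replace their mixing assumption.

Cryptographic programs can be watermarked \cite{CHNVW}, including signing algorithms with a public verifier \cite{GKMWW}. These programs are not required to give accurate continuations of arbitrary prefixes. In reinforcement learning, exponential lower bounds are known for binary rewards with a unique correct response \cite{ME}, and models that resist training have been studied empirically \cite{Jang}. Here the reward is graded, and the released model earns it on almost every attempt.

Several of our tools are borrowed. Embedding until a detection statistic takes a prescribed value is reminiscent of improved spread spectrum \cite{MF}. Our perturbations are Stein's exchangeable pairs \cite{Stein}, and the principle that accuracy forces correlation with a secret underlies fingerprinting arguments \cite{DSSUV}. Making a detection oracle simulable is an idea used for pseudorandom codes \cite{Ideal}. To our knowledge, the new step is to shape the watermark so that a quality oracle, which the designer does not control, becomes simulable.

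\subsection{Main Contributions}

Our first main result is Theorem \ref{thm:main}. Suppose that the logits are an arbitrary public baseline plus centered standard Gaussian vectors, independent across contexts, on a dictionary of even size $d$. Measure quality by the sum of the Gaussian parts along the text, and call a complete text good if this sum is at least $\gamma N$, where $0<\gamma\le1$. For $\e\le c\gamma/\log d$ and $N\ge C/(\gamma\e)^2$, we give a sound watermark with expected KL distortion at most $\e^2$ in every context. An adversary with the whole released model, unlimited time and $n$ calls to the judge and the detector finds a good unflagged text with probability at most
\[
C(n+1)\exp(-c\gamma^2\e^2N).
\]
The scheme is complete under an entropy condition like that of \cite{AV}. Shuffled and randomly signed logits are covered too, and no conjecture is used.

The watermark has a \emph{budget}. Along each text, it tracks how much the released logits have overstated the true ones, and it switches off when this amount reaches a fixed value $\lambda$. An adversary who avoids one perturbation meets another later on. Hence every good text that the adversary can find has quality exactly $\lambda$ below its apparent quality, and the judge tells the adversary nothing new.

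Two attacks, both for the zero baseline, complement this. For i.i.d.\ centered sub-Gaussian logits, Theorem \ref{thm:attack} removes in polynomial time every quality-preserving watermark that treats the contexts of a given length independently and identically. This includes the schemes of \cite{AV,CGMR} with small noise. For shuffled logits of a fixed shape, Proposition \ref{prop:converse} shows that our security exponent is optimal up to a constant factor, given the bound on the distortion.

Our second main result, Theorem \ref{thm:code}, dispenses with oracles. It concerns an arbitrary efficient baseline plus one pseudorandom sign per context, and assumes subexponentially secure indistinguishability obfuscation and injective one-way functions. The adversary receives the code of the watermarked model, the judge and the detector. Removal is then possible with unlimited time and infeasible in polynomial time, which is a gap of the kind sought in \cite{AV}.

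\subsection{Roadmap}

Section \ref{sec:form} sets up the problem and Section \ref{sec:attacks} gives the attacks. Section \ref{sec:open} presents the watermark, and Section \ref{sec:code} treats public code. Technical proofs are in the appendix.

\section{The Formulation of the Problem}
\label{sec:form}

A \emph{text} is a string $x\in[d]^N$, where $d\ge2$, and a \emph{context} is a string $w$ of length less than $N$. A \emph{table} $f$ assigns a vector $f_w\in\mathbb{R}^d$ to each context. We write $f_j(x)\coloneqq f_{x_1\dots x_{j-1}}(x_j)$. The letters $c,C$ denote positive absolute constants.

In context $w$, the LLM samples the next token from
\[
p_w=\softmax(b_w+\theta_w).
\]
The baseline $b$ is an arbitrary public table. The table $\theta$ represents what only the owner has learned, and the vectors $\theta_w$ are independent with public laws. We write $p$ for the resulting law of the text, and $q_w$ and $q$ for the watermarked counterparts. We have three examples in mind.
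\begin{itemize}
\item {\bf Gaussian logits:} $d$ is even and $\theta_w$ is a $N(0,I_d)$ vector with its coordinate average subtracted. The subtraction does not affect $p_w$.
\item {\bf Shuffled logits:} $\theta_w$ is a uniformly random permutation of a fixed $v\in[-T,T]^d$ with zero sum, where $T\ge1$. The values of $v$ form an arithmetic progression of step $a\le1$, with unimodal multiplicities. Zipf's law with weights rounded to powers of two is of this form.
\item {\bf Hidden signs:} $\theta_w=\sigma_w\chi_w/2$, where $\chi_w\in\{-1,1\}^d$ is a public coloring and $\sigma_w$ is a uniform sign. The adversary lacks only one bit per context.
\end{itemize}

The \emph{quality} of a text is
\[
Q(x)\coloneqq\sum_{j=1}^N\theta_j(x).
\]
In all three examples, a text written without knowledge of $\theta$ has expected quality zero. For shuffled logits with $b=0$, the quality equals $\log p(x)$ plus a public constant.

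Fix $\gamma\in(0,1]$ and call $x$ \emph{good} if $Q(x)\ge\gamma N$. The judge returns $J(x)=Q(x)$ if $x$ is good, and $J(x)=\bot$ otherwise. The detector knows $\theta$ and the key, and tests
\begin{itemize}
\item $H_0$: given $\theta$, the text is independent of the key;
\item $H_a$: the text is good, and was made using the released model, the judge and the detector.
\end{itemize}
Note that $H_0$ includes samples from $p$ itself.

\begin{remark}[Scope]
Independence across contexts is an idealization, and our proofs need it or its pseudorandom analogue. It excludes models in which a prefix can be dropped without changing later logits. In such a model, an adversary could spend our budget on a throwaway prefix. It also matters that the judge scores only complete texts. We make no claim about deployed LLMs.
\end{remark}

\section{Removal Attacks}
\label{sec:attacks}

\subsection{Memoryless schemes}

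Call a scheme \emph{memoryless} if the pairs $(\theta_w,q_w)$ are independent and their laws depend only on the length of $w$. We allow this to hold conditionally on a master key that is independent of $\theta$, and then apply the next theorem conditionally. Let $\mu_j\coloneqq\E\langle q_w,\theta_w\rangle$ for $|w|=j-1$. This is the expected quality of the $j$-th token under $q$.

\begin{theorem}[Removal in polynomial time]
\label{thm:attack}
Let $b=0$. Let the $\theta_w$ be i.i.d.\ with zero coordinate sum, let $\|\theta_w\|_\infty$ have sub-Gaussian norm at most $B$, where $B\ge1$, and let $\E\langle p_w,\theta_w\rangle\ge2\gamma$. Consider a memoryless scheme with
\begin{equation}
\label{eq:useful}
\sum_{j=1}^N(2\gamma-\mu_j)_+\le\gamma N/2.
\end{equation}
Let $\eta\in(0,1/2)$ and $N\ge C(B/\gamma)^2\log(dBN/\eta)$. Then a polynomial-time adversary with access to $q$ and $O(d^3B^2N^4/\eta^2)$ calls to the judge outputs a text that, jointly with $\theta$ and the key, is within total variation distance $\eta$ of a sample from $p$.
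\end{theorem}

Thus a detector with false positive rate $\delta$ flags the output with probability at most $\delta+\eta$. The attack uses rollouts \cite{TG} and is analyzed in Appendix \ref{app:attack}.

The schemes of \cite{AV,CGMR} add a vector $\Delta_j$ to all logits at position $j$, so they are memoryless given these vectors. They satisfy $\mu_j\ge2\gamma-CB\|\Delta_j\|_\infty$. Hence \eqref{eq:useful} holds with high probability at noise levels below $c\gamma/(B\sqrt{\log d})$.

\begin{remark}[The judge needs a threshold]
If the judge scored every text, the same proof with uniformly random rollouts would sample from $p$ without any released model. The threshold expresses that the adversary cannot train a model from scratch.
\end{remark}

\subsection{Arbitrary schemes}

Every watermark can be removed with $d^N$ calls. When the judge reveals likelihoods, standard rejection sampling (compare \cite{CD}) does better.

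\begin{proposition}[Removal in exponential time]
\label{prop:converse}
Consider shuffled logits with $b=0$, and suppose that a sample from $p$ is good with probability at least $1-\eta$. For any scheme with $\E\KL(p\|q)\le D$, an adversary making $\lceil e^{(D+1)/\eta}\log(1/\eta)\rceil$ calls outputs a text whose law, given $\theta$ and the key, is within expected total variation distance $5\eta$ of $p$.
\end{proposition}

\begin{proof}
Let $H=e^{(D+1)/\eta}$. Repeatedly draw $x\sim q$ and, if $x$ is good, accept it with probability $\min\{1,p(x)/(Hq(x))\}$. Put $\nu=\sum_{x\text{ good}}\min\{Hq(x),p(x)\}$. Since $\E_p(\log(p/q))_+\le\KL(p\|q)+1$, Markov's inequality gives $\E(1-\nu)\le2\eta$. An accepted text has law within $1-\nu$ of $p$. Each trial succeeds with probability $\nu/H$, so all fail with probability at most $\eta^\nu\le\eta+1-\nu$. The total error has mean at most $5\eta$.
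\end{proof}

\section{Open Setting}
\label{sec:open}

\subsection{The watermarking scheme}

We need a way to perturb one context slightly without changing its law. Let $a\in(0,1]$, $s\in(0,1/2]$, $\Lambda\ge1$ and $\beta\ge0$. A \emph{ladder} with these parameters is a family of Markov kernels $K_w$ with the following properties, where $\theta'_w\sim K_w(\theta_w,\cdot)$.
\begin{enumerate}[(L1)]
\item The pairs $(\theta_w,\theta'_w)$ and $(\theta'_w,\theta_w)$ have the same law.
\item Given any value of $\theta_w$, each coordinate of $\theta'_w-\theta_w$ lies in $\{-a,0,a\}$ and has second moment at most $\Lambda s$.
\item Define the table $h^\theta$ by $h^\theta_w\coloneqq s^{-1}\E[\theta_w-\theta_w'\mid\theta_w]$. With probability at least $1-\beta$, the table $\theta$ is \emph{regular}, meaning that
\[
\sum_{j=1}^N|h^\theta_j(x)-\theta_j(x)|\le\gamma N/16\quad\text{for every text }x.
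\]
\end{enumerate}
In words, the kernel shrinks the logits by a factor of about $1-s$ on average, using steps of one fixed size.

\begin{lemma}[Ladders]
\label{lem:ladders}
Ladders exist
\begin{enumerate}[(a)]
\item for hidden signs, for every $s\le1/2$, with $a=1$, $\Lambda=1$, $\beta=0$;
\item for shuffled logits, for every $s\le a^2/(4T^2)$, with $\Lambda=4T^2$, $\beta=0$;
\item for Gaussian logits, for every $s\le c\gamma^2/\log^2d$, with $\Lambda=16$, $\beta=2^{-N}$.
\end{enumerate}
In cases (a) and (b), we have $h^\theta=\theta$.
\end{lemma}

The proof is in Appendix \ref{app:ladders}. For the rest of this section, fix a ladder and assume that $s\gamma N\ge4$. Choose a multiple $\lambda$ of $a$, and define $\delta$, so that
\begin{equation}
\label{eq:budget}
\frac{s\gamma N}{2}\le\lambda\le\frac{3s\gamma N}{4},
\qquad
\delta\coloneqq\exp\Big(-\frac{s\gamma^2N}{140\Lambda}\Big).
\end{equation}

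We build a table $y$ from short contexts to long ones, starting from $R(\emptyset)=0$. Call $w$ \emph{active} if $R(w)<\lambda$. If $w$ is active, draw $y_w\sim K_w(\theta_w,\cdot)$ with fresh randomness. Otherwise set $y_w=\theta_w$. In both cases put
\[
R(wi)\coloneqq R(w)+y_w(i)-\theta_w(i),\qquad i\in[d].
\]
The released model is $q_w=\softmax(b_w+y_w)$. The secret key is the randomness of the kernels, which can be sampled as contexts are visited.

Since $R$ moves in steps of size $a$, it never exceeds $\lambda$, and it stays at $\lambda$ once it gets there. So the active steps of a text $x$ form an initial segment $1,\dots,\tau$, where $\tau=\tau(x)\le N$. Writing $Y(x)\coloneqq\sum_{j\le N}y_j(x)$ for the \emph{apparent quality}, we have
\begin{equation}
\label{eq:QYR}
Q(x)=Y(x)-R(x)\ge Y(x)-\lambda.
\end{equation}

\begin{algorithm}[ht]
\caption{Watermark Detection}
\label{algo}
\begin{algorithmic}
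\Require The text $x$, the table $\theta$ and the key.
\State Compute $R(x)$ and $\tau(x)$.
\State Flag $x$ if and only if $x$ is good, $R(x)=\lambda$, and $\sum_{j\le\tau}h^\theta_j(x)\ge0$.
\end{algorithmic}
\end{algorithm}

\subsection{Faithfulness and Undetectability}

\begin{proposition}[Faithfulness]
\label{prop:faithful}
For every fixed $\theta$ and every context $w$, we have $\E\KL(p_w\|q_w)\le\Lambda s$. Consequently, $\E\KL(p\|q)\le\Lambda sN$.
\end{proposition}

\begin{proof}
Let $\Delta=y_w-\theta_w$. Since $\|\Delta\|_\infty\le1$,
\[
\KL(p_w\|q_w)=\log\E_{p_w}e^\Delta-\E_{p_w}\Delta
\le\E_{p_w}(e^\Delta-1-\Delta)\le\E_{p_w}\Delta^2.
\]
Now apply (L2), and then the chain rule.
\end{proof}

The next proposition shows that the released table hides the point at which the watermark switches off.

\begin{proposition}[Undetectability]
\label{prop:reverse}
The pair $(\theta,y)$ can equivalently be generated as follows. First draw the whole table $y$ from the law of $\theta$. Then, from short contexts to long ones, draw $\theta_w\sim K_w(y_w,\cdot)$ if $w$ is active, and set $\theta_w=y_w$ otherwise. In particular, the released and original models have the same law.
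\end{proposition}

\begin{proof}
List the contexts in order of length. Whether $w$ is active is determined by the pairs $(\theta_{w'},y_{w'})$ at earlier contexts. Given these pairs, the vector $\theta_w$ in the first construction and the vector $y_w$ in the second both have the prior law. If $w$ is active, (L1) shows that $(\theta_w,y_w)$ has the same conditional law in the two constructions. If $w$ is inactive, this is immediate.
\end{proof}

\subsection{Unremovability}

\begin{theorem}[Unremovability]
\label{thm:main}
Assume that the model has a ladder with $s\gamma N\ge4$. Consider an adversary with unlimited time who receives the whole table $y$ and makes at most $n$ adaptive calls to the judge and the detector. The probability that it outputs a good text that is not flagged is at most
\[
2(n+1)\exp\Big(-\frac{s\gamma^2N}{140\Lambda}\Big)+2\beta.
\]
\end{theorem}

We will imitate the judge using $y$ alone. Set $J_0(x)=Y(x)-\lambda$ if this number is at least $\gamma N$, and $J_0(x)=\bot$ otherwise. Define
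\[
M(x)\coloneqq R(x)-s\sum_{j\le\tau}h^y_j(x),
\qquad
Z(x)\coloneqq R(x)+s\sum_{j\le\tau}h^\theta_j(x),
\]
and call $x$ \emph{typical} if $|M(x)|\le s\gamma N/8$. The proof rests on two lemmas.

\begin{lemma}[Concentration]
\label{lem:conc}
For every fixed text $x$,
\[
\P\{Z(x)\ge s\gamma N/8\mid\theta\}\le\delta
\quad\text{and}\quad
\P\{x\text{ is not typical}\mid y\}\le2\delta.
\]
\end{lemma}

\begin{proof}
Condition on $\theta$ and reveal $y$ along $x$. Whether step $j$ is active is known before that step. If it is active, then $y_j(x)-\theta_j(x)$ has conditional mean $-sh^\theta_j(x)$. So $Z(x)$ is the final value of a martingale with increments bounded by $2$ and total conditional variance at most $\Lambda sN$. Freedman's inequality \cite{Freedman} gives
\[
\P\{Z(x)\ge t\mid\theta\}\le\exp\Big(-\frac{t^2}{2\Lambda sN+4t/3}\Big).
\]
For $t=s\gamma N/8$, the denominator is at most $13\Lambda sN/6$, so the bound is at most $\delta$.

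Next, condition on $y$ and reveal $\theta$ along $x$. By Proposition \ref{prop:reverse}, at an active step $y_j(x)-\theta_j(x)$ now has conditional mean $+sh^y_j(x)$, and it obeys the same bounds. Apply the same inequality to $M(x)$ and $-M(x)$.
\end{proof}

\begin{lemma}[Typical texts]
\label{lem:typical}
Suppose that $\theta$ and $y$ are regular and $x$ is typical. Then $J(x)=J_0(x)$, and $x$ is flagged if and only if it is good.
\end{lemma}

\begin{proof}
Let $Y_\tau=\sum_{j\le\tau}y_j(x)$. Typicality and the regularity of $y$ give
\begin{equation}
\label{eq:track}
|Y_\tau-R(x)/s|\le3\gamma N/16.
\end{equation}

Suppose first that $R(x)<\lambda$. Then $\tau=N$, and \eqref{eq:budget}--\eqref{eq:track} yield
\[
Y(x)-\lambda\le Q(x)\le\Big(\frac1s-1\Big)R(x)+\frac{3\gamma N}{16}
\le\frac\lambda s+\frac{3\gamma N}{16}<\gamma N.
\]
Thus $J(x)=J_0(x)=\bot$, and $x$ is neither good nor flagged.

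Suppose now that $R(x)=\lambda$. Then $Q(x)=Y(x)-\lambda$, so $J(x)=J_0(x)$. Also $\sum_{j\le\tau}\theta_j(x)=Y_\tau-\lambda$. By the regularity of $\theta$ and \eqref{eq:track},
\[
\sum_{j\le\tau}h_j^\theta(x)\ge Y_\tau-\lambda-\frac{\gamma N}{16}
\ge(1-s)\frac\lambda s-\frac{\gamma N}{4}\ge0,
\]
because $s\le1/2$ and $\lambda/s\ge\gamma N/2$. Hence $x$ is flagged exactly when it is good.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the adversary in a simulation where the judge is replaced by $J_0$, and the detector flags $x$ exactly when $J_0(x)\ne\bot$. The queries and the output form at most $n+1$ texts, which depend only on $y$ and the adversary's coins. Conditioning on these and using Lemma \ref{lem:conc}, we see that all the texts are typical except with probability $2(n+1)\delta$. By (L3) and Proposition \ref{prop:reverse}, both tables are regular except with probability $2\beta$.

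Outside these events, Lemma \ref{lem:typical} shows that each simulated answer is the true one. By induction on the queries, the real run with the same coins coincides with the simulation. The lemma also shows that the output is flagged if it is good.
\end{proof}

\begin{remark}[Optimality]
Consider shuffled logits with $b=0$ and fixed $v$ and $\gamma$, such that $\E\langle p_w,\theta_w\rangle\ge2\gamma$. Our scheme has distortion at most $D=4T^2sN$, and removal takes $e^{\Omega(D)}$ calls. By Proposition \ref{prop:converse}, $e^{O(D+1)}$ calls suffice against any scheme with this distortion. Without the budget, our scheme would be memoryless with $\mu_j\ge2\gamma(1-s)$, and Theorem \ref{thm:attack} would remove it in polynomial time. So the hardness is planted by the watermark.
\end{remark}

\subsection{Soundness and Completeness}

\begin{proposition}[Soundness]
\label{prop:sound}
For every fixed $\theta$, a text that is independent of the key is flagged with probability at most $\delta$.
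\end{proposition}

\begin{proof}
A flagged text has $Z(x)\ge\lambda>s\gamma N/8$. Apply Lemma \ref{lem:conc}.
\end{proof}

\begin{proposition}[Completeness]
\label{prop:complete}
Suppose that, over the choice of $\theta$ and $X\sim p$,
\begin{equation}
\label{eq:complete}
\P\{Q(X)\ge(1+s)\gamma N\}\ge1-\alpha.
\end{equation}
Then a sample from $q$ is good and flagged with probability at least $1-\alpha-2\delta-2\beta$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:reverse}, the apparent quality of a sample from $q$ has the law of $Q(X)$. By \eqref{eq:QYR}, the sample is good with probability at least $1-\alpha$. Apply Theorem \ref{thm:main} with $n=0$.
\end{proof}

\begin{remark}[The entropy condition]
For Gaussian logits, integration by parts gives $\E\langle p_w,\theta_w\rangle=1-\E\|p_w\|_2^2\ge\E(1-p_w^*)$, where $p_w^*=\max_ip_w(i)$. The quantity $1-p_w^*$ also governs completeness in \cite{AV}. If its mean is at least $2\gamma$ in every context, the sub-Gaussian Azuma inequality gives \eqref{eq:complete} with $\alpha=\exp(-c\gamma^2N/\log d)$.
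\end{remark}

\section{Public Code Setting}
\label{sec:code}

So far the judge has been a black box. We now publish it as a program, together with the watermarked model and the detector.

\subsection{The watermarking scheme}

Let $\kappa$ be the security parameter. We use three primitives, secure against polynomial-size circuits.
\begin{itemize}
\item An injective one-way function $g$ on $\kappa$-bit strings.
\item An indistinguishability obfuscator. It preserves functionality, and it makes two circuits of equal size that compute the same function indistinguishable.
\item A puncturable pseudorandom function $F_k$ with values in $\{-1,1\}$. For each input $w$, a punctured key evaluates $F_k$ elsewhere while leaving $F_k(w)$ indistinguishable from a uniform sign. Such functions follow from one-way functions; see \cite{SW}.
\end{itemize}
We assume that the last two are subexponentially secure. Since $d$ and $N$ will be polynomial in $\kappa$, we can run them at a polynomially larger security parameter so that all their distinguishing advantages are at most $2^{-\kappa}d^{-N}$.

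Fix constants $\gamma\in(0,1]$ and $m=2^r\ge4$, and put $s=2/m$. We also need a linear code $\Enc:\F_2^\kappa\to\F_2^L$ of polynomial length $L$, with efficient encoding and the following property. Given $e\in\{-1,1\}^L$, a deterministic polynomial-time algorithm lists all $u$ with
\begin{equation}
\label{eq:decode}
\Big|\sum_{t=1}^Le_t(-1)^{\Enc(u)_t}\Big|\ge\frac{\gamma L}{4m}.
\end{equation}
A Reed--Solomon code concatenated with a Hadamard code has this property \cite{STV}. The text length is $N=mL$.

The model has hidden signs $\sigma_w=F_k(w)$. The baseline $b$ and the colorings $\chi$ are given by arbitrary public circuits of polynomial size. An obfuscation of the judge is published, and it does not depend on the watermark.

The watermark key consists of uniformly random $u\in\F_{2^\kappa}\cong\F_2^\kappa$ and $z_0\in\F_2^r$. Fix $\omega_1,\dots,\omega_r\in\F_{2^\kappa}$ that are linearly independent over $\F_2$. Identify the positions $[N]$ with $[L]\times\F_2^r$, and let
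\[
S\coloneqq\Big\{\big(t,\ z_0+(\Enc(\omega_1u)_t,\dots,\Enc(\omega_ru)_t)\big):t\in[L]\Big\}.
\]
Run the scheme of Section \ref{sec:open} with $a=1$, setting $y_w=-\theta_w$ if $w$ is active and $|w|+1\in S$, and $y_w=\theta_w$ otherwise. Write $y_w=\sigma'_w\chi_w/2$. Take $h^\theta=\theta$ and $h^y=y$, so that all tables are regular. Lemma \ref{lem:typical} is deterministic and still applies.

The owner publishes obfuscations of the map $w\mapsto\sigma'_w$ and of Algorithm \ref{algo}. All circuits are padded to the largest size used in the proof below.

\subsection{Unremovability, Soundness and Completeness}

\begin{theorem}[Public code]
\label{thm:code}
Under the assumptions above, the following hold.
\begin{enumerate}[(a)]
\item Each context is altered with probability at most $1/m$. A text that is independent of the key, given the model, is flagged with probability at most $\mathrm{poly}(\kappa)2^{-\kappa}$.
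\item A polynomial-size adversary given the three programs outputs a good unflagged text with negligible probability.
\item If \eqref{eq:complete} holds, a sample from $q$ is good and flagged with probability at least $1-\alpha-\mathrm{negl}(\kappa)$.
\item An adversary with unlimited time and only the judge's program outputs a good text whenever one exists. This text is flagged with negligible probability.
\end{enumerate}
\end{theorem}

For example, \eqref{eq:complete} holds with negligible $\alpha$ when $b=0$, the colorings are balanced and $\gamma=0.1$. Indeed, each token then has expected quality $\frac12\tanh\frac12>0.23$.

The set $S$ is designed so that any atypical text gives away $u$. This is the content of the next lemma, proved in Appendix \ref{app:list}.

\begin{lemma}[Decoding the key]
\label{lem:list}
Given $z_0$ and $e\in\{-1,1\}^N$, one can compute in deterministic polynomial time a list that contains every $u$ for which
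\[
\max_{\tau\le N}\Big|\sum_{j\le\tau}\Big(\one_S(j)-\frac1m\Big)e_j\Big|>\frac{s\gamma N}{8}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:code}]
At a flipped step, $y_j-\theta_j=2y_j=-2\theta_j$. Therefore
\begin{equation}
\label{eq:MZ}
\begin{aligned}
M(x)&=\sum_{j\le\tau}\Big(\one_S(j)-\frac1m\Big)2y_j(x),\\
Z(x)&=-\sum_{j\le\tau}\Big(\one_S(j)-\frac1m\Big)2\theta_j(x).
\end{aligned}
\end{equation}

The shift $z_0$ puts each position in $S$ with probability $1/m$. If $x$ is flagged, then $Z(x)\ge\lambda$. By Lemma \ref{lem:list}, $u$ then lies in a list of polynomial size determined by $\theta$, $x$ and $z_0$. This proves (a). For (d), output the first good text of maximal quality and apply (a). We prove (b) in two steps.

\medskip
\noindent\emph{Step 1: Reversal.} We establish a computational version of Proposition \ref{prop:reverse}, using punctured programs \cite{SW} and one hybrid per context, as in \cite{CLTV}. List the contexts $w_1,w_2,\dots$ in order of length. Let $\phi_w=-1$ if $w$ is active and $|w|+1\in S$, and $\phi_w=1$ otherwise. In hybrid $t$, all three circuits compute the signs along the prefixes of their input by the rule
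\[
(\sigma_w,\sigma'_w)=
\begin{cases}
(\phi_wF_k(w),\,F_k(w)),&w\in\{w_1,\dots,w_t\},\\
(F_k(w),\,\phi_wF_k(w)),&\text{otherwise}.
\end{cases}
\]
Hybrid $0$ is the real experiment.

To compare hybrids $t-1$ and $t$, puncture $k$ at $w=w_t$ and hardwire the pair $(\sigma_w,\sigma'_w)$ in each of them. No circuit changes its function. Then replace $F_k(w)$ by a uniform sign $\xi$. The two hybrids now differ only in the hardwired pair, which is $(\xi,\phi_w\xi)$ in one and $(\phi_w\xi,\xi)$ in the other. The sign $\phi_w$ is determined by $S$ and the punctured key, so these pairs have the same conditional law.

Consecutive hybrids are thus distinguishable with advantage $O(2^{-\kappa}d^{-N})$, and there are fewer than $d^N$ contexts. Whether a text is good and unflagged can be checked by running the published programs. So the adversary's success probability changes by $O(2^{-\kappa})$ on passing to the last hybrid, in which $\sigma'=F_k$.

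\medskip
\noindent\emph{Step 2: Erasing the key.} In the last hybrid, replace the model circuit by $F_k$, which computes the same function. Replace the judge and the detector by circuits that contain only $k$, $z_0$ and $g(u)$, in the manner of a fuzzy commitment \cite{JW}. On input $x$, they compute the list of Lemma \ref{lem:list} for $e_j=2y_j(x)$, and search it for a preimage of $g(u)$.

If they find one, it equals $u$ by injectivity, and they use it to compute the true answer. Otherwise the judge returns $J_0(x)$, and the detector flags $x$ exactly when $J_0(x)\ne\bot$. In this case $x$ is typical by \eqref{eq:MZ}, so Lemma \ref{lem:typical} shows that these answers are correct too. The functions have not changed, and hence the success probability changes negligibly.

Given only $g(u)$, we can now sample $k$ and $z_0$, build all three programs and run the adversary. By Lemma \ref{lem:typical}, a good unflagged output is atypical, so its list contains $u$. A successful adversary therefore inverts $g$, which proves (b).

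\medskip
Finally, in the last hybrid the released model has the law of the original one. By \eqref{eq:QYR}, a sample from it is good with probability at least $1-\alpha$. Sampling is efficient up to negligible error, so Step 1 transfers this bound to the real experiment. Together with (b), this gives (c).
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:attack}}
\label{app:attack}

Let $t$ be the least integer with $d^t\ge C_0dB^2N^3/\eta^2$, where $C_0$ is a large absolute constant. The adversary writes its text one token at a time.

At step $j$, with current context $w$, it considers each token $i$ and each string $z$ of length $\min(t,N-j)$. It completes $wiz$ to a text by sampling from $q$, and calls the judge. Let $U(i)$ be the average answer over $z$, counting $\bot$ as $0$. The next token is drawn from $\softmax(U)$. The total number of calls is at most $Nd^{t+1}=O(d^3B^2N^4/\eta^2)$.

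Consider also an ideal run, which makes its calls in the same way but draws the next token from $p_w$. Its output is a sample from $p$. In this run, $w$ is independent of the pairs $(\theta_{w'},q_{w'})$ with $|w'|\ge|w|$. We bound two sources of error along the ideal run.

\emph{Texts that are not good.} Each step of a queried text visits a fresh context, whose law depends only on its length. So the quality of that text is a sum of $N$ independent variables of sub-Gaussian norm at most $B$. At most $t+1$ tokens are forced, and the others are drawn from $p$ or $q$. By \eqref{eq:useful} and the assumption on $N$, the mean quality is at least
\[
2\gamma N-\gamma N/2-C(t+1)B\ge5\gamma N/4.
\]
By Hoeffding's inequality and a union bound, some queried text fails to be good with probability at most $2Nd^{t+1}\exp(-c\gamma^2N/B^2)\le\eta/2$.

\emph{Estimation error.} Let $\widetilde U(i)$ be the average of the true qualities of the texts used for $U(i)$. The prefix $w$ contributes the same amount for every $i$, and the token $i$ contributes $\theta_w(i)$. The tokens of $z$ contribute exactly zero on average over $z$, since every $\theta_{w'}$ has zero sum.

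The completions, when nonempty, lie in $d^t$ disjoint subtrees. Their contributions are therefore independent, have a common mean that does not depend on $i$, and have variance at most $CNB^2$. It follows that $\widetilde U(i)=\theta_w(i)+A+\zeta_i$, where $A$ does not depend on $i$ and
\[
\E\|\zeta\|_\infty\le(CdNB^2/d^t)^{1/2}\le\eta/(2N).
\]
The total variation distance between $\softmax(\widetilde U)$ and $p_w$ is at most $\|\zeta\|_\infty$.

Couple the real and ideal runs step by step. They separate only if a queried text is not good or the coupled tokens differ. This has probability at most $\eta/2+N\cdot\eta/(2N)=\eta$. \qed

\section{Proof of Lemma \ref{lem:ladders}}
\label{app:ladders}

For (a), flip the sign with probability $s/2$. The mean step is then $-s\theta_w$, and each coordinate has second moment $s/2$.

The other cases use a birth-and-death chain. Let $z_0<\dots<z_\ell$ be a progression of step $a$, with weights $\pi_k>0$ and weighted mean $\mu$. Put
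\[
f_k\coloneqq\frac1a\sum_{l>k}(z_l-\mu)\pi_l=\frac1a\sum_{l\le k}(\mu-z_l)\pi_l\ge0,
\]
so that $f_{-1}=f_\ell=0$. Suppose that
\begin{equation}
\label{eq:flow}
f_k\le Aa^{-2}\min(\pi_k,\pi_{k+1})\quad\text{for }0\le k<\ell.
\end{equation}
For a rate $\rho\le a^2/(2A)$, move up from $z_k$ with probability $\rho f_k/\pi_k$ and down with probability $\rho f_{k-1}/\pi_k$. Both are at most $1/2$. The chain is reversible with respect to $\pi$. Its step has mean $\rho a(f_k-f_{k-1})/\pi_k=-\rho(z_k-\mu)$ and second moment at most $2A\rho$.

\medskip
\noindent\emph{Shuffled logits.} Let $z_k$ be the values of $v$ and $\pi_k$ their multiplicities, so that $\mu=0$ and $\ell\le2T/a$. By unimodality, in one of the two formulas for $f_k$ all weights are at most $\min(\pi_k,\pi_{k+1})$. Hence \eqref{eq:flow} holds with $A=2T^2$.

Choose a parity uniformly at random. For each $k<\ell$ of this parity, independently with probability $2sf_k/\min(\pi_k,\pi_{k+1})\le1$, select $\min(\pi_k,\pi_{k+1})$ tokens uniformly from each of the levels $z_k,z_{k+1}$ and exchange their levels. This kernel is symmetric on the rearrangements of $v$, which gives (L1). Each token follows the chain above with $\rho=s$. This gives (L2) and $h^\theta=\theta$.

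\medskip
\noindent\emph{Gaussian logits.} Let $T=128\log(4d)/\gamma$ and $a=1/T$, and assume that $s\le a^2/16$. For $z\in[-T,T]$, consider the progression $(z+a\mathbb{Z})\cap[-T,T]$ with weights $\pi_k=e^{-z_k^2}$.

First, $|\mu|\le a/2$. Indeed, $z+a\mathbb{Z}$ has a center of symmetry in $[0,a/2]$. Each point to the right of this center weighs no more than its mirror image, where points outside $[-T,T]$ weigh zero. So $\mu\le a/2$, and the lower bound is symmetric.

Next, \eqref{eq:flow} holds with $A=4$. By symmetry, we may assume that the midpoint $t=z_k+a/2$ is nonnegative. For $l>k$ we then have $z_l-\mu\le2z_l$, and
\[
e^{-(z_l-a/2)^2}-e^{-(z_l+a/2)^2}=2e^{-z_l^2-a^2/4}\sinh(az_l)\ge2az_l\pi_le^{-a^2/4}.
\]
Telescoping gives $f_k\le a^{-2}e^{a^2/4-t^2}$. Also $\min(\pi_k,\pi_{k+1})=\pi_{k+1}\ge e^{-t^2-aT}$, and $e^{a^2/4+aT}<4$.

To define the kernel, match the tokens in pairs uniformly at random. Given the matching, the half-differences $z_{ii'}=(\theta_w(i)-\theta_w(i'))/2$ of matched tokens are independent $N(0,1/2)$ variables, and they are independent of the pair sums. Keep the sums. Move each half-difference in $[-T,T]$ by one independent step of its chain, at rate $\rho=2s(d-1)/d$, and leave the others fixed. Reversibility gives (L1), and (L2) holds because $2A\rho\le16s$.

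It remains to check (L3). The partner $i'$ of $i$ is uniform among the other tokens. Since $\theta_w$ has zero sum, the average of $\rho z_{ii'}$ over $i'$ is $s\theta_w(i)$. Hence
\[
|h^\theta_w(i)-\theta_w(i)|\le a+W_w(i),
\qquad
W_w(i)\coloneqq\frac{2}{d-1}\sum_{i'\ne i}|z_{ii'}|\one_{\{|z_{ii'}|>T\}}.
\]
The quantity $TW_w(i)/4$ is at most the average of $z_{ii'}^2/2$. So Jensen's inequality gives $\E e^{TW_w(i)/4}\le\sqrt2$. By independence along each text and a union bound,
\[
\P\Big\{\exists x:\sum_{j}W_j(x)>\frac{\gamma N}{32}\Big\}
\le(\sqrt2\,d)^Ne^{-T\gamma N/128}\le2^{-N}.
\]
Since $a\le\gamma/32$, this proves (L3). \qed

\section{Proof of Lemma \ref{lem:list}}
\label{app:list}

A sum up to $\tau$ is the average of two full sums, obtained by replacing the later entries of $e$ by all $+1$ or all $-1$. We can try all of these $2N$ vectors, so it suffices to treat $\tau=N$.

For nonzero $\nu\in\F_2^r$, let $\omega_\nu=\sum_i\nu_i\omega_i$, which is nonzero. By Fourier expansion and the linearity of the code,
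\[
\one_S(t,z)-\frac1m=\frac1m\sum_{\nu\ne0}(-1)^{\nu\cdot(z+z_0)}(-1)^{\Enc(\omega_\nu u)_t}.
\]
So the full sum is $1/m$ times a signed sum of fewer than $m^2$ terms of the form
\[
\sum_{t=1}^Le_{t,z}(-1)^{\Enc(\omega_\nu u)_t}.
\]
If the full sum exceeds $s\gamma N/8=\gamma L/4$ in absolute value, one of these terms exceeds $\gamma L/(4m)$ in absolute value. By \eqref{eq:decode}, decoding the corresponding word $(e_{t,z})_{t\le L}$ produces a list that contains $\omega_\nu u$. Decode all $m$ words, and divide each result by each $\omega_\nu$. The resulting list contains $u$. \qed

\end{document}
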